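\documentclass{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2.2cm,right=2.2cm,bottom=2.5cm,top=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Fractal singularities of optimal advertising in a PDE model of goodwill dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the goodwill model of Bogusz and G\'orajski with a linear advertising response, goodwill elasticity below one, analytic data, positive recommendation rates and a finite cap on advertising. Suppose that the initial inflow of consumers is small and that advertising leaves the cap transversally, late in the life cycle. We prove that the singular support of the optimal boundary control then contains a Cantor set of positive dimension. Moreover, the best campaign made of $N$ polynomial pieces of degree $N$ loses a profit of $\exp(-\Theta(\log^2N))$. Hence no piecewise polynomial method converges exponentially, however its mesh is adapted. We verify the assumptions for constant coefficients (unit horizon, recommendation rate below one, small cap) and for monotone coefficients (any horizon, small cap, elasticity close to one).
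\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the smoothness of optimal advertising in the goodwill model of Bogusz and G\'orajski \cite{BG}. For a linear advertising response ($\rho=1$ in their notation) the state equation is
\begin{equation}\label{state}
\left\{\begin{array}{ll}
G_t+G_a+\delta(a)G=u(t,a), & (t,a)\in[0,T]\times[0,1],\smallskip\\
G(t,0)=\int_0^1\big(R(a)G(t,a)+u(t,a)\big)\,da+u_0(t), & t\in[0,T],\smallskip\\
G(0,a)=G_0(a), & a\in[0,1].
\end{array}\right.
\end{equation}
The unknown $G$ is the goodwill among consumers with usage experience $a$. It depreciates at the rate $\delta$ and attracts new consumers at the recommendation rate $R$. The firm selects measurable advertising efforts $0\le u_0,u\le I$ so as to maximize
\begin{equation}\label{J}
J(u_0,u)=\int_0^T\!\!\int_0^1e^{-rt}\Big(KG^\gamma-\frac\beta2\big(u^2+u_0^2\big)\Big)\,da\,dt,\qquad r,K,\beta>0 .
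\end{equation}

In \cite{BG} the problem is shown to have a unique solution $(G^*,u_0^*,u^*)$, which is then computed by a first-order method of lines. We ask how much more can be obtained when the data are analytic. If $u_0^*$ consisted of finitely many analytic pieces, then polynomials of increasing degree on a fitted mesh would approximate it exponentially fast. We show that this fails, and we find the true rate.

We work under the conditions (A) and (S) of Section \ref{s:model}. Condition (A) asks for $\gamma<1$, analytic data with $R,G_0>0$, and a small initial inflow. Condition (S) says that, late in the life cycle, the segments leave the cap one after another and transversally, starting with the most experienced. Under these conditions we prove the following.
\begin{enumerate}
\item For each $k\ge1$, the control $u_0^*$ is $C^k$ outside at most $2\cdot4^k$ points (Theorem \ref{t:upper}).
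\item For each $k\geq2$, there are at least $F_{k-1}$ points at which $u_0^*$ is $C^{k-1}$ and its $k$th derivative jumps, where $F_k$ are the Fibonacci numbers. As $k$ grows, these points accumulate on a Cantor set of positive Hausdorff dimension (Theorem \ref{t:cantor}).
\item If $u_0$ is restricted to $N$ polynomial pieces of degree $N$ with free knots, then for large $N$ the least loss of profit lies between $\exp(-C\log^2N)$ and $\exp(-C^{-1}\log^2N)$ (Theorem \ref{t:rate}).
\end{enumerate}
No special construction of the data is needed. For instance, both conditions hold when $T=1$, the functions $R\in(0,1)$, $\delta\in[0,1]$ and $G_0>0$ are constant, $\gamma\in(0,1)$ is arbitrary and $I$ is small (Theorem \ref{t:const}).

The cause is the double role of $u$ in \eqref{state}. The curve on which $u^*$ leaves the cap meets a different cohort of consumers at each moment. Since $u$ enters the boundary condition, a singularity carried by that cohort is passed to the new consumers, and so to their shadow price. Through recommendations, this price also affects the cohort that is just leaving the market. Both of these cohorts cross the switching curve, the first in the future and the second in the past. Thus every singularity produces two weaker ones.

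Section \ref{s:lit} discusses earlier work, and Section \ref{s:model} gives the assumptions. The three results are proved in Sections \ref{s:reg}, \ref{s:sing} and \ref{s:num}. Section \ref{s:ex} verifies the assumptions for two families of markets.

\section{Literature review}\label{s:lit}
Goodwill as a stock built by advertising goes back to Nerlove and Arrow \cite{NA}. Versions governed by a transport equation were studied in \cite{BaG,GV,FG}. Consumer recommendations were added in \cite{BG} and loyalty programs in \cite{GM}. The maximum principle for such systems is due to Feichtinger, Tragler and Veliov \cite{FTV}, and discretizations of structured control problems are analysed in \cite{V,CGR}. Transversality of switching curves appears as a regularity hypothesis in a recent harvesting model \cite{W}. We know of no earlier result on the higher derivatives of the optimal control in \eqref{state}--\eqref{J}, and of no lower bound for its approximation.

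Following jumps of derivatives along a graph of ``breaking points'' is a standard technique for delay equations \cite{BZ}. In boundary value problems for differential-difference equations the breaking points move in both directions, and incommensurable shifts can make their number infinite; see Skubachevskii \cite{Sk} and Ivanova \cite{Iv}.

The closest results that we know are those of Mallet-Paret and Nussbaum \cite{MN1,MN2}. For equations with a prescribed analytic variable delay, they show that expansion of the delay map can destroy analyticity. In particular, a $C^\infty$ solution may be non-analytic exactly on a Cantor set. The link between an expanding argument and derivatives of size $C^{k^2}$ is already visible in the function of Fabius \cite{Fa}. In our problem the data contain neither a variable delay nor incommensurable shifts. The expanding map is a free boundary created by the optimization, and it produces actual jumps of derivatives.

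Finally, recall that an isolated algebraic singularity still allows piecewise polynomial approximation with error $\exp(-C^{-1}\sqrt N)$ for $N$ degrees of freedom \cite{GB}. Theorem \ref{t:rate} excludes every rate of the form $\exp(-N^\varepsilon)$.

\section{Goodwill model with a binding advertising cap}\label{s:model}
Put $D(a)=\exp(-\int_0^a\delta)$. Our first assumption concerns the data.

\medskip\noindent\textbf{(A)} We have $0<\gamma<1$ and $0<I<\infty$. The functions $R,\delta,G_0$ are real analytic near $[0,1]$, and $R>0$, $G_0>0$, $0\le\delta\le1$ on $[0,1]$. Moreover, $\int_0^1RD\,da<1$ and
\begin{equation}\label{inflow}
\int_0^1RG_0\,da+2I<G_0(0).
\end{equation}

By \cite[Theorems 4.8, 4.9 and 5.2]{BG} there is a unique optimal solution, and $G=G^*$ is bounded and solves \eqref{state} along characteristics. We have $G\ge G^\circ$, where $G^\circ$ is the goodwill without advertising. The continuous function $G^\circ(\cdot,0)$ cannot have a first zero, because $R>0$. Hence $G$ is bounded away from zero.

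We use the maximum principle of \cite{FTV} in the form given in \cite[Section 5.2]{BG}. Let $p=-e^{rt}\xi$ be the current value of the adjoint variable $\xi$ of that paper, and write
\[
b(t)=G(t,0),\quad q(t)=p(t,0),\quad P=p+q,\quad \psi(x)=K\gamma x^{\gamma-1},\quad \phi(x)=\min(x/\beta,I),\quad c=\beta I .
\]
The principle states that $u_0^*=\phi(q)$ and $u^*=\phi(P)$, where $p\geq0$ is the bounded solution of
\begin{equation}\label{adj}
p(t,a)=\int_0^{\min(T-t,1-a)}e^{-r\theta}\frac{D(a+\theta)}{D(a)}\Big(\psi\big(G(t+\theta,a+\theta)\big)+R(a+\theta)q(t+\theta)\Big)\,d\theta .
\end{equation}
Note that $P(t,1)=q(t)$ and $P(t,0)=2q(t)$. So the oldest segment leaves the cap when $q=c$, and the youngest when $q=c/2$.

Let $T_-=\lceil T\rceil-1$ be the largest integer below $T$. Our second assumption describes how the cap is left. The derivatives in it exist by Lemma \ref{l:lip}.

\medskip\noindent\textbf{(S)} There are times $T_-<t_0<t_1<T$ and $\eta>0$ such that $q>c$ on $[0,t_0)$, $q(t_0)=c$, $q(t_1)=c/2$, $P<c$ for $t>t_1$, and
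\[
P_t\le-\eta,\qquad P_a\le-\eta\qquad\text{a.e. in }[t_0,t_1]\times[0,1].
\]

Advertising that decreases in time and favours short experience is the pattern of the `strengthening' strategies simulated in \cite{BG}. We write $\J=[t_0,t_1]$. The letter $C$ denotes large constants which depend only on the data and may change from line to line.

\section{Regularity of the solution to the optimality system}\label{s:reg}

\subsection{The optimality system along cohorts}
For $s\in(-1,T)$, the \emph{cohort} $s$ is the line $a=t-s$. It enters at time $\max(s,0)$ and exits at time $\min(s+1,T)$. The vector $X(t,s)=(G,p)(t,t-s)$ solves
\begin{equation}\label{ode}
\partial_tX_1=-\delta(t-s)X_1+\phi\big(X_2+q(t)\big),\qquad
\partial_tX_2=H:=\big(r+\delta(t-s)\big)X_2-\psi(X_1)-R(t-s)q(t).
\end{equation}
At the exit $X=(y(s),0)$, which defines the function $y$. At the entry $X_1(0,s)=G_0(-s)$ if $s<0$, and $X(s,s)=(b(s),q(s))$ if $s>0$. The boundary condition becomes
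\begin{equation}\label{renew}
b(t)=\phi(q(t))+\int_{t-1}^t\Big(R(t-s)X_1(t,s)+\phi\big(X_2(t,s)+q(t)\big)\Big)\,ds .
\end{equation}

Differences and variations of solutions of \eqref{ode} satisfy linear systems
\begin{equation}\label{lin}
Z_1'=-\delta Z_1+A(t)Z_2,\qquad Z_2'=B(t)Z_1+(r+\delta)Z_2,\qquad 0\le A\le1/\beta,\quad 1/C\le B\le C .
\end{equation}
Here $A$ is a slope of $\phi$ and $B$ is a slope of $-\psi$. The quadrant $Z_1,Z_2\ge0$ is invariant forward in time. Let $(Y,-W)$ be the solution equal to $(1,0)$ at the right end $t_e$ of a time interval of length at most one. The system for $(Y,W)$ is cooperative backward in time, and therefore
\begin{equation}\label{YW}
1\le Y(t)\le C,\qquad (t_e-t)/C\le W(t)\le C .
\end{equation}

\begin{lemma}\label{l:lip}
Assume (A). Then $b$ and $q$ are Lipschitz, and $X$ is Lipschitz on each of the regions $s<0$ and $s>0$. The constants are uniform for $\gamma\in(0,1)$ and bounded $I$. Moreover, $X_1(t,0+)<X_1(t,0-)$ for $0\le t\le\min(1,T)$, and $X_2(t,0+)>X_2(t,0-)$ for $0\le t<\min(1,T)$.
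\end{lemma}
\begin{proof}
By \eqref{ode}, $X$ is Lipschitz in $t$. Take $s<s'$ of the same sign, outside the null set where the equations may fail, with $\varepsilon=s'-s<1$. On the common lifetime of the two cohorts, $X(\cdot,s')-X(\cdot,s)$ solves \eqref{lin} with a forcing term $O(\varepsilon)$. Its second component is $O(\varepsilon)$ at the right end. Hence it equals $\lambda(Y,-W)+O(\varepsilon)$ for some number $\lambda$.

If $s'<0$, the initial condition gives $\lambda=O(\varepsilon)$. If $s>0$, then
\[
b(s')-b(s)=\lambda Y(s')+O(\varepsilon),\qquad q(s')-q(s)=-\lambda W(s')+O(\varepsilon).
\]
Since $\phi$ is nondecreasing and Lipschitz, \eqref{renew} gives $b(s')-b(s)=\bar m\,(q(s')-q(s))+O(\varepsilon)$ with $0\le\bar m\le2/\beta$. Thus $\lambda(Y+\bar mW)=O(\varepsilon)$, and again $\lambda=O(\varepsilon)$. We used only $B,W\ge0$ and not their positive lower bounds, so the constants are uniform as claimed.

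Finally, $X(\cdot,0+)-X(\cdot,0-)=\lambda(Y,-W)$ exactly. Here $\lambda Y(0)=b(0)-G_0(0)$, which is negative by \eqref{inflow}.
\end{proof}

\subsection{The switching curve and the differentiated boundary condition}
From here to the end of Section \ref{s:num} we assume (A) and (S). Let $t\in\J$. By (S) and Lemma \ref{l:lip}, the function $s\mapsto P(t,t-s)$ increases strictly on $[t-1,t]$ from $q(t)\le c$ to $2q(t)\ge c$. Let $\sigma(t)$ be the point at which it passes the level $c$.

The map $\sigma\colon\J\to[t_0-1,t_1]$ is continuous, nondecreasing and onto. Where $\sigma\ne0$, the level curve $a=t-\sigma(t)$ has slopes in $[-C,-1/C]$, since $P_t,P_a\in[-C,-\eta]$. So $\sigma$ is Lipschitz and
\begin{equation}\label{expand}
1+1/C\le\sigma'\le C\qquad\text{a.e. on }\{t\in\J:\sigma(t)\neq0\}.
\end{equation}
Let $\tau(s)$, $s\neq0$, be the inverse of $\sigma$. If $T>1$, then $\sigma>0$ on $\J$. If $T\le1$, then $\sigma$ vanishes on $[\tau(0-),\tau(0+)]$, and this interval has positive length by Lemma \ref{l:lip}.

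A cohort $s\in(t_0-1,t_1)\setminus\{0\}$ is \emph{capped} ($u^*=I$) before $\tau(s)$ and \emph{free} ($u^*=P/\beta$) afterwards. Cohorts $s<t_0-1$ are always capped, and cohorts $s>t_1$ are always free.

Extend $\sigma$ by $\sigma(t)=t-1$ for $t<t_0$ and $\sigma(t)=t$ for $t>t_1$. Differentiating \eqref{renew}, we obtain almost everywhere
\begin{equation}\label{db}
b'=mq'+n,\qquad m(t)=\beta^{-1}\big(\mathbf 1_{t>t_0}+\sigma(t)-t+1\big)\ge0,
\end{equation}
where
\begin{equation}\label{n}
n(t)=R(0)b-R(1)G(t,1)+\phi(2q)-\phi(q)+\int_{t-1}^t\big((R'-\delta R)X_1+R\,\phi(X_2+q)\big)\,ds+\frac1\beta\int_{t-1}^{\sigma(t)}H\,ds .
\end{equation}
The function $m$ vanishes before $t_0$ and is continuous except at $t_0$. The function $n$ is continuous on $(0,T)$ except at $t=1$, where it jumps upward by Lemma \ref{l:lip}.

\subsection{Estimates of higher derivatives}
\begin{theorem}\label{t:upper}
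Assume (A) and (S). There is a constant $C$ such that, for every $k\ge1$, the control $u_0^*$ is $C^k$ on $(0,T)$ outside at most $2\cdot4^k$ points, and $|(u_0^*)^{(k)}|\le C^{k^2}$ there.
\end{theorem}

For the proof we need some notation and three lemmas. Replacing $\phi(X_2+q)$ in \eqref{ode} by $I$ or by $(X_2+q)/\beta$ gives the equations of the capped and of the free phase. For $\bullet\in\{\mathrm c,\mathrm f\}$, let $\Psi^\bullet(t,t';s,z)$ be the solution of the corresponding equation with value $z$ at time $t'$.

Let $X^\bullet(t,s)$ be the solution of that equation which agrees with $X(t,s)$ during the phase $\bullet$. We continue it by a fixed short time beyond the phase, within $[0,T]$, so that its first component stays bounded away from zero. We use $\Psi^\bullet$ only near these trajectories. For \emph{fixed} $t,t'$, it is holomorphic and bounded in $(s,z)$ on complex balls of radius $1/C$, whatever the smoothness of $q$.

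Fix $\Lambda\ge1$, and let $F$ be a function defined near a base point. We write $F\in\A_k$ if $F$ is $C^k$ and
\[
|\partial^\alpha F|\le C\,\alpha!\,(C\Lambda)^{|\alpha|}\quad\text{at the base point, for }|\alpha|\le k .
\]
For $k\geq1$ we write $F\in\B_k$ if $|F|\le C$ and $DF\in\A_{k-1}$. The class $\B_0$ consists of Lipschitz functions with $|F|\le C$. In the next three lemmas, the constants in the conclusions depend on the data and on the constants in the hypotheses, but \emph{not on $k$, $\Lambda$ or the base point}.

\begin{lemma}\label{l:calc}
\begin{enumerate}
\item We have $\B_k\subset\A_k$, $\A_k\circ\B_k\subset\A_k$ and $\B_k\circ\B_k\subset\B_k$. The class $\A_k$ is closed under sums, products, and reciprocals of functions with $|F|\ge1/C$.
\item For $k\ge1$, inverse and implicit functions defined by maps in $\B_k$ belong to $\B_k$, provided that the relevant Jacobian has an inverse bounded by $C$.
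\item If $k\geq1$ and $q\in\A_{k-1}$ at $t_*$, then $\Psi^\bullet\in\B_k$ at $t=t'=t_*$, as a function of all its variables.
\end{enumerate}
\end{lemma}
\begin{proof}
The differentiability claims in (1) and (2) are standard. In (3), first fix $t'=t_*$. The map $\Psi^\bullet$ and its derivatives in $(s,z)$ solve equations that are $C^{k-1}$ in $t$ and analytic in the other variables. Hence they are $C^{k-1}$, and so is $\partial_t\Psi^\bullet$. Thus $\Psi^\bullet$ is $C^k$.

For the bounds we use Cauchy's estimates. Up to a change of $C$, a $C^k$ function is in $\A_k$ if and only if its $k$-jet is that of a holomorphic function bounded by $C$ on a ball of radius $1/(C\Lambda)$. For the ``only if'' part, take the Taylor polynomial. The class $\B_k$, $k\geq1$, is described in the same way, with the first derivatives bounded as well.

In each operation, the $k$-jet of the result depends only on the jets named in the hypothesis. We may therefore replace the given functions by holomorphic ones. Each operation is then possible after the radius is reduced by a fixed factor. For compositions this follows from the bounded derivative of the inner map, and for reciprocals from the Schwarz lemma. For (2), apply the holomorphic inverse function theorem after dilating source and target by $\Lambda$. For (3), apply the holomorphic existence theorem for differential equations. The case of variable $t'$ follows by inversion and composition.
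\end{proof}

\begin{lemma}\label{l:switch}
Let $s_0\in(t_0-1,t_1)\setminus\{0\}$, $t_*=\tau(s_0)$ and $k\ge1$. If $q\in\B_{k-1}$ at $t_*$, then
\[
X^{\mathrm c}(t_*,s)=E\big(s,X^{\mathrm f}(t_*,s)\big)\quad\text{for $s$ near $s_0$,}
\]
where $E(s,z)\in\B_k$ and $D_zE$ is the identity at the base point.
\end{lemma}
\begin{proof}
Put $\hat E(t,s,z)=\Psi^{\mathrm c}(t_*,t;s,\Psi^{\mathrm f}(t,t_*;s,z))$. This map is in $\B_k$. By (S) and the continuity of $H$, the function $t\mapsto\Psi_2^{\mathrm f}(t,t_*;s,z)+q(t)$ has slope at most $-\eta$ near the base point. So it equals $c$ at a unique nearby time $\vartheta(s,z)$, and $\vartheta\in\B_{k-1}$.

The asserted identity holds with $E(s,z)=\hat E(\vartheta(s,z),s,z)$. The two vector fields coincide at time $\vartheta$, so $\partial_t\hat E=0$ there. Therefore $DE=(D_{s,z}\hat E)(\vartheta,s,z)\in\A_{k-1}$. The last claim follows from $\hat E(t_*,s,z)=z$.
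\end{proof}

Split the first integral in \eqref{n} at $\sigma(t)$. Near a time $x\notin\{t_0,t_1\}$, the function $n$ is then a polynomial in $b$, $q$, $G(\cdot,1)$ and finitely many integrals
\begin{equation}\label{M}
M(t,s_1,s_2)=\int_{s_1}^{s_2}F\big(t-s,X^\bullet(t,s)\big)\,ds
\end{equation}
with analytic $F$, evaluated at $s_1,s_2\in\{t-1,\sigma(t),t\}$.

\begin{lemma}\label{l:int}
Let $k\ge1$ and $q\in\B_{k-1}$ at $x$. Suppose that $X^\bullet(x,\cdot)\in\B_{k-1}$ at each limit of integration that is allowed to vary. Then $M\in\B_k$ at $t=x$.
\end{lemma}
\begin{proof}
Write $X^\bullet(t,s)=\Psi^\bullet(t,x;s,X^\bullet(x,s))$. Derivatives in $t$ alone do not fall on $X^\bullet(x,s)$. Up to order $k$, they are continuous and are bounded uniformly in $s$ by Lemma \ref{l:calc}. Every other derivative of $M$ is a derivative of the integrand at a limit of integration, where the integrand is in $\A_{k-1}$.
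\end{proof}

\begin{definition}
The \emph{nodes} are the points of $(-1,T)$. A node $s$ stands for the cohort $s$ and, if $s>0$, also for the time $s$. We join $s$ by an edge to $s+1$ and to $\tau(s)$, whenever these are defined and are nodes. If $T\le1$, we also join $0$ to $\tau(0\pm)$. The \emph{exceptional} nodes are those in
\[
\E=\{0,\ 1,\ T-1,\ t_0-1,\ t_0,\ t_1\}.
\]
We denote by $d(x)\in[0,\infty]$ the graph distance from $x$ to $\E$. The \emph{local functions} at $x$ are $y$, the functions $X^\bullet(t,\cdot)$ with $t$ fixed in a continued phase of the cohort $x$, and also $b,q$ if $x>0$.
\end{definition}

\begin{prop}\label{p:gain}
If $d(x)\ge k\ge1$, then the local functions are $C^k$ near $x$, and $\sigma$ is $C^{k-1}$ near $x$ if $x>0$. Their derivatives of these orders at $x$ are bounded by $C^{k^2}$.
\end{prop}
\begin{proof}
Let $x\notin\E$. We show that the local functions at $x$ are in $\B_k$ in two situations. Either $k=1$ and $\Lambda=1$; or $k\ge2$, the neighbours of $x$ are not exceptional, and the local functions at $x$ and at its neighbours are in $\B_{k-1}$.

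\emph{Part 1: the cohort.} Start from the exit value $(y,0)$ and solve backward in time. If $x<T-1$, first pass from the time $s+1$ to the fixed time $x+1$ by Lemma \ref{l:calc}(3). Then use flows between fixed times, and Lemma \ref{l:switch} at the switch if there is one. If $x>0$, finally pass from the time $x$ to the time $s$. In this way every local function is written as $\Xi(s,y(s))$ with $\Xi\in\B_k$. Along the cohort $x$, the derivative $\partial_y\Xi$ is the solution $(Y,-W)$ of \eqref{lin}.

If $x<0$, the initial condition reads $\Xi_1(s,y(s))=G_0(-s)$. Since $Y\ge1$, it gives $y\in\B_k$.

\emph{Part 2: the boundary condition.} Let $x>0$. We claim that $m,n\in\A_{k-1}$. For $k=1$ this is just their continuity, so let $k\ge2$. Near $x$, the function $\sigma$ equals $t-1$, $t$ or $0$, or else it solves
\begin{equation}\label{sig}
\Psi_2^{\mathrm f}\big(t,x;\sigma,X^{\mathrm f}(x,\sigma)\big)+q(t)=c .
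\end{equation}
The left side is in $\B_{k-1}$, and its derivative in $\sigma$ is $-P_a\ge\eta$. Hence $\sigma\in\B_{k-1}$. Similarly, $G(t,1)=\Psi_1^\bullet(t,x;t-1,X^\bullet(x,t-1))$ is in $\B_{k-1}$. The claim now follows from Lemma \ref{l:int}.

Insert $(b,q)(s)=\Xi(s,y(s))$ into \eqref{db}. Since $y$ is Lipschitz, we obtain almost everywhere
\[
(\partial_y\Xi_1-m\,\partial_y\Xi_2)\,y'=n+m\,\partial_s\Xi_2-\partial_s\Xi_1 .
\]
The right side and the coefficient of $y'$ are in $\A_{k-1}$. At $x$ this coefficient equals $Y+mW\ge1$. Hence $y\in\B_k$. For either sign of $x$, Part 1 now shows that all local functions are in $\B_k$.

\emph{Part 3: the induction.} The case $k=1$ bounds the first derivatives at all non-exceptional nodes by one constant $C_0\ge1$. Suppose that every local function $g$ at a node with $d\ge k-1$ satisfies $|g^{(j)}|\le C_0\,j!\,\Lambda^{j-1}$ for $1\le j\le k-1$. These functions are in $\B_{k-1}$ with a constant independent of $k$ and $\Lambda$. At the nodes with $d\ge k$, Parts 1 and 2 then give
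\[
|g^{(j)}|\le C(j-1)!\,(C\Lambda)^{j-1}\le j!\,(C^2\Lambda)^{j-1},\qquad 2\le j\le k .
\]
Thus $\Lambda$ grows by a fixed factor at each step, which gives the bound $C^{k^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Every node has at most four neighbours. Hence at most $6\sum_{j<k}4^j\le2\cdot4^k$ nodes have $d<k$. We have $u_0^*=I$ before $t_0\in\E$ and $u_0^*=q/\beta$ after it, so Proposition \ref{p:gain} applies.
\end{proof}

\section{The singularities of the optimal solution}\label{s:sing}

\subsection{A binary tree of breaking points}
Define $f_0,f_1\colon\J\to\J$ by
\[
f_0(t)=\tau(t-1),\qquad f_1(t)=\tau(t).
\]
The interval $\J$ contains no integer. So by \eqref{expand} both maps are increasing contractions with slopes at least $1/C$. Their images are separated by the open gap $\Gamma=(\tau(t_1-1),\tau(t_0))$. Since $t_1-1<T-1<t_0$, the point
\[
x_*=\tau\big((T-1)+\big)
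\]
lies in $\Gamma$. For a finite, possibly empty, word $w=w_1\dots w_l$ in the letters $0,1$, put
\[
f_w=f_{w_1}\circ\dots\circ f_{w_l},\qquad x_w=f_w(x_*),\qquad k(w)=2+2|w|_0+|w|_1,
\]
where $|w|_i$ is the number of letters $i$ in $w$. The intervals $f_w(\Gamma)$ are pairwise disjoint, so the points $x_w$ are distinct.

\begin{lemma}\label{l:tree}
We have $d(x_w-j)=k(w)-1+j$ for every integer $j\ge0$ with $x_w-j>-1$. There is an open interval $U\subset\Gamma$ containing $x_*$ such that $d=\infty$ on $f_w(U)\setminus\{x_w\}$ for all $w$.
\end{lemma}
\begin{proof}
Let $\zeta\in\Gamma$ and consider the nodes $f_w(\zeta)-j$. None of them is exceptional, because no point of $\E$ is congruent modulo $1$ to a point of $(t_0,t_1)$. For $x\in(t_0,t_1)$ we have $x+1>T$. Among the integer translates of $x$, only $x$ and $x-1$ are in the domain of $\tau$, and only $x$ is in its range. Hence these nodes form a tree, and the only possible edge leaving it joins $\zeta$ to $\sigma(\zeta)$.

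For $\zeta=x_*$ this edge ends at $T-1\in\E$. The path from $x_w$ to $x_{1w}$ has length one, and the path from $x_w$ through $x_w-1$ to $x_{0w}$ has length two. This proves the formula for $d$.

Now let $\zeta\ne x_*$ be close to $x_*$. If $\zeta\in(\tau(0-),\tau(0+))$, no edge leaves the tree. Otherwise $\sigma(\zeta)\in(t_1-1,t_0)$ and $\sigma(\zeta)\notin\Z\cup(T+\Z)$. The rest of the connected component then consists of integer translates of $\sigma(\zeta)$, and none of these is exceptional.
\end{proof}

\subsection{The jumps do not vanish}
\begin{theorem}\label{t:cantor}
Assume (A) and (S). For every word $w$, the control $u_0^*$ is $C^{k(w)-1}$ near $x_w$, and its derivative of order $k(w)$ jumps at $x_w$ by at least $C^{-k(w)}$ in absolute value. For each $k\ge2$ there are exactly $F_{k-1}$ words with $k(w)=k$, where $F_1=F_2=1$ and $F_{k+1}=F_k+F_{k-1}$. The singular support of $u_0^*$ contains a Cantor set of positive Hausdorff dimension.
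\end{theorem}

\begin{proof}
For every $j$, each node has a punctured neighbourhood on which $d>j$. By the uniform bounds in Proposition \ref{p:gain}, the local functions and $\sigma$ have one-sided derivatives of all orders at the nodes considered below. Write $[g]_j$ for the right minus the left $j$th derivative. If $j\geq1$, $g$ is $C^{j-1}$ and $F$ is $C^j$, then
\begin{equation}\label{chain}
[F\circ g]_j=DF\,[g]_j .
\end{equation}

We shall use the following consequence. Let $s_0\in(t_0-1,t_1)\setminus\{0\}$. Suppose that the local functions are $C^{j-1}$ near $s_0$ and that $q$ is $C^{j-1}$ near $\tau(s_0)$. By \eqref{chain} and Lemma \ref{l:switch},
\begin{equation}\label{Z}
Z(t)=[X^\bullet(t,\cdot)]_j(s_0),\qquad\text{with $\bullet$ the phase at time $t$,}
\end{equation}
is a continuous solution of \eqref{lin}, where $A=0$ before $\tau(s_0)$. At the entry, $Z_1=0$ if $s_0<0$, and $Z=([b]_j,[q]_j)$ if $s_0>0$.

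\emph{Part 1: $[\sigma]_1(x_*)\ne0$.} If $T=1$, then $\sigma$ vanishes to the left of $x_*$ and satisfies \eqref{expand} to the right, so the claim holds.

Let $T\ne1$, and take $s_0=T-1$ and $j=1$ in \eqref{Z}. We have $X_2^{\mathrm f}(T,s)=0$ for $s>s_0$, and $X_2^{\mathrm f}(s+1,s)=0$ for $s<s_0$. Differentiating both identities and using $q(T)=0$, we get
\[
Z_2(T)=H=-\psi(y(s_0))<0 .
\]
At the entry $Z_1\ge0$. Indeed, if $T>1$, then $m=0$ near $s_0$, and so $[b]_1=[n]_0\ge0$. Since $A=0$ in the capped phase, $Z_1(x_*)\ge0$. If also $Z_2(x_*)\ge0$, then invariance of the quadrant would give $Z_2(T)\ge0$. Hence $Z_2(x_*)<0$.

On either side of $x_*$ we have $\sigma'=-(H+q')/\partial_sX_2^{\mathrm f}$. The numerator is nonzero by (S) and continuous because $d(x_*)=1$. The denominator jumps by $Z_2(x_*)\neq0$. This proves the claim.

\smallskip
In Parts 2--4 we let $x=x_w$ and $k=k(w)$. We write $\mu\gtrsim\nu$ if $|\mu|\ge|\nu|/C$ with $C$ independent of $w$. All smoothness statements come from Lemma \ref{l:tree} and Proposition \ref{p:gain}.

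\emph{Part 2: from the switching curve to the new consumers.} Near $x$, the functions $b$, $q$ and $G(\cdot,1)$ are $C^{k-1}$, and $\sigma$ is $C^{k-2}$. The local functions at $x-1$, $\sigma(x)$ and $x$ are at least $C^{k-2}$. By Lemma \ref{l:int}, $n(t)=\hat n(t,\sigma(t))$ for a function $\hat n$ of class $C^{k-1}$. (If $T=1$ and $x=x_*$, then $\sigma\ge0$ near $x$. Only right-hand values at the cohort $0$ are then involved, and $\hat n$ is $C^1$ on $\{\sigma\ge0\}$.)

The first integrand in \eqref{n} is continuous across the switching curve. Hence $\partial_\sigma\hat n=H/\beta$ at the base point. Also $[m]_{k-1}=[\sigma]_{k-1}/\beta$. Taking jumps in \eqref{db}, we find
\[
[b]_k=m[q]_k+\beta^{-1}(H+q')[\sigma]_{k-1},\qquad\text{where }H+q'=P_t+P_a\le-2\eta .
\]

The cohort $x$ exits at time $T$. So the solution \eqref{Z} with $s_0=x$ and $j=k$ is $Z=[y]_k(Y,-W)$. It follows that
\[
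\big(Y(x)+mW(x)\big)[y]_k=\beta^{-1}(H+q')[\sigma]_{k-1} .
\]
Both $x$ and $\tau(x)$ are at most $t_1<T$, so \eqref{YW} gives $W\ge1/C$ at these times. Therefore
\begin{equation}\label{j1}
[q]_k(x)\gtrsim[\sigma]_{k-1}(x),\qquad [X_2^{\mathrm f}(\tau(x),\cdot)]_k(x)\gtrsim[q]_k(x).
\end{equation}

\emph{Part 3: from the new consumers to the departing cohort.} Take $s_0=x-1$ and $j=k+1$ in \eqref{Z}. The exit condition is
\[
\Psi_2^{\mathrm f}\big(s+1,x;s,X^{\mathrm f}(x,s)\big)=0 .
\]
The map $\Psi_2^{\mathrm f}(\cdot,x;\cdot,\cdot)$ and its derivatives in $(s,z)$ are $C^k$. So among its derivatives of order $k+1$, only $\partial_t^{k+1}\Psi_2^{\mathrm f}$ can jump at $t=x$. By \eqref{ode}, this jump is $-R(1)[q]_k(x)$. Taking jumps in the exit condition gives
\[
Z_2(x)=R(1)[q]_k(x).
\]

At the entry $Z_1=0$. Indeed, if $s_0>0$, then $b'=n$ near $s_0$, and $n$ is $C^k$ there because the local functions at $x-1$ and $x-2$ are $C^k$. Thus $Z_1$ vanishes up to time $\tau(s_0)$, and Gronwall's inequality gives $|Z_2(x)|\le C|Z_2(\tau(s_0))|$. Since $R(1)>0$,
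\begin{equation}\label{j2}
[X_2^{\mathrm f}(\tau(x-1),\cdot)]_{k+1}(x-1)\gtrsim[q]_k(x).
\end{equation}

\emph{Part 4: back to the switching curve.} Let $(s_0,j)$ be $(x,k)$ or $(x-1,k+1)$, and put $x'=\tau(s_0)$. Thus $x'$ is $x_{1w}$ or $x_{0w}$, and $j+1$ is $k(1w)$ or $k(0w)$, respectively. Near $x'$, the function $q$ is $C^j$ and $\sigma$ is $C^{j-1}$, with $j\ge2$. Taking jumps of order $j$ in \eqref{sig}, written at $x'$, we obtain
\[
-P_a\,[\sigma]_j(x')+\sigma'(x')^j\,[X_2^{\mathrm f}(x',\cdot)]_j(s_0)=0 .
\]
Here $\sigma'>1$ and $|P_a|\le C$. Together with \eqref{j1} and \eqref{j2}, this gives $[\sigma]_j(x')\gtrsim[\sigma]_{k-1}(x)$.

\emph{Part 5: conclusion.} By induction from Part 1, and by \eqref{j1}, we have $|[q]_{k(w)}(x_w)|\ge C^{-k(w)}$ for all $w$. On $\J$ we have $u_0^*=q/\beta$, so the first assertion follows. The words with $k(w)=k$ correspond to the ways of writing $k-2$ as an ordered sum of ones and twos, and there are $F_{k-1}$ of these.

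The singular support is closed and contains every $x_w$. Hence it contains the attractor of the contractions $f_0,f_1$. Their images are disjoint and their slopes are at least $1/C$. So the attractor is a Cantor set of dimension at least $\log2/\log C$ \cite[Proposition 9.7]{Fal}.
\end{proof}

\begin{remark}
Both the cap and the strict concavity of the revenue are needed. If the cap never binds, the edges given by $\tau$ are absent. The proof of Proposition \ref{p:gain} then shows that $u_0^*$ is $C^\infty$ outside $\Z\cup(T+\Z)$. If $\gamma=1$ and $T\le1$, then \eqref{adj} is a linear Volterra equation for $q$ with analytic data, and $u_0^*$ has at most two analytic pieces.
\end{remark}

\section{The limits of numerical solution}\label{s:num}
Let $\mathcal S_N$ be the set of functions on $[0,T]$ that are polynomials of degree at most $N$ on each of at most $N$ intervals. The knots are arbitrary, and no continuity is required. Define the least loss of profit
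\[
L_N=J(u_0^*,u^*)-\sup\big\{J(u_0,u):\ (u_0,u)\text{ admissible},\ u_0\in\mathcal S_N\big\}.
\]
The distributed control $u$ is not restricted.

\begin{theorem}\label{t:rate}
Assume (A) and (S). There is a constant $C$ such that, for all large $N$,
\[
\exp\big(-C\log^2N\big)\le L_N\le\exp\big(-C^{-1}\log^2N\big).
\]
The same bounds hold for the distance from $u_0^*$ to $\mathcal S_N$, both in $L^2(0,T)$ and in $L^\infty(0,T)$.
\end{theorem}

\begin{proof}
\emph{Part 1: the upper bound.} Let $C_1$ be the constant of Theorem \ref{t:upper}. Take as knots the points excluded in that theorem, together with a uniform grid of step $h=(eC_1)^{-k}$. Taylor polynomials of degree $k-1$ approximate $u_0^*$ with error at most $C_1^{k^2}h^k=e^{-k^2}$.

Truncation to $[0,I]$ does not increase the error, and it multiplies the number of pieces by at most $2k$. The result is admissible and lies in $\mathcal S_N$ once $N\ge C^k$. The functional $J(\cdot,u^*)$ is Lipschitz in $L^\infty$, because $G\ge G^\circ\geq1/C$. It remains to take $k=\lfloor\log N/\log C\rfloor$.

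\emph{Part 2: the lower bound for the distance.} Let $v\in\mathcal S_N$ and $l=\lceil\log_2N\rceil$. There are at least $N$ disjoint intervals $f_w(U)$ with $w$ of length $l$, so one of them contains no knot of $v$. Fix this $w$, and put $x=x_w$ and $k=k(w)\le2l+2$. We may assume that $2k\le N$.

Let $h=N^{-\kappa}$, where $\kappa$ is a large constant. The slopes of $f_w$ are at least $C^{-l}$, so $[x-h,x+h]\subset f_w(U)$. Let $\pi_\pm$ be the right and left Taylor polynomials of $u_0^*$ at $x$, of degree $2k-1$. By Lemma \ref{l:tree} and Proposition \ref{p:gain}, on the corresponding halves of this interval
\[
|u_0^*-\pi_\pm|\le C^{4k^2}h^{2k}\le N^{C_2k}h^{2k},
\]
where $C_2$ does not depend on $\kappa$.

A polynomial $g$ of degree at most $N$ on an interval of length $h$ satisfies
\[
\|g'\|_\infty\le2N^2h^{-1}\|g\|_\infty,\qquad \|g\|_\infty\le(N+1)h^{-1/2}\|g\|_2 .
\]
The first is Markov's inequality \cite[Chapter 4]{DL}, and the second follows by expanding $g$ in Legendre polynomials. We apply them to $\pi_\pm-v$. Since $v^{(k)}$ does not jump at $x$, Theorem \ref{t:cantor} yields
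\[
C^{-k}\le\big|\pi_+^{(k)}(x)-\pi_-^{(k)}(x)\big|\le2(N+1)\Big(\frac{2N^2}h\Big)^k\Big(h^{-1/2}\|u_0^*-v\|_{2}+N^{C_2k}h^{2k}\Big).
\]
The second term in the bracket contributes at most $N^{(C_3-\kappa)k}$, with $C_3$ independent of $\kappa$. Fix $\kappa$ so large that this is less than $C^{-k}/2$. Then
\[
\|u_0^*-v\|_2\ge N^{-Ck}\ge\exp(-C\log^2N).
\]

\emph{Part 3: the lower bound for the profit.} Put $Q(u_0)=\frac\beta2\int_0^Te^{-rt}u_0^2\,dt$ and $J^*=J(u_0^*,u^*)$. The functional $J+Q$ is concave. Evaluating $J$ at $(1-\varepsilon)(u_0^*,u^*)+\varepsilon(u_0,u)$ for an admissible pair $(u_0,u)$, we get
\[
J^*\ge(1-\varepsilon)J^*+\varepsilon J(u_0,u)+\varepsilon(1-\varepsilon)Q(u_0-u_0^*).
\]
Letting $\varepsilon\to0$ gives $J^*-J(u_0,u)\ge\frac\beta2e^{-rT}\|u_0-u_0^*\|_2^2$, and Part 2 applies.
\end{proof}

The lower bound does not depend on how the campaign is computed. It applies to collocation, spectral and adaptive finite element methods alike, as long as they return a piecewise polynomial control. Replacing $N$ by a fixed power of $N$ changes only the constants. So the same rate holds when $N$ counts all the coefficients, or when the output is truncated to $[0,I]$.

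\section{Examples of the goodwill model}\label{s:ex}
We now verify the assumptions for two families of markets. The first has constant coefficients and the life cycle $T=1$ of the simulations in \cite{BG}.

\begin{theorem}\label{t:const}
Let $T=1$ and $\gamma\in(0,1)$, and let $R\in(0,1)$, $\delta\in[0,1]$ and $G_0>0$ be constant. Then (A) and (S) hold for all sufficiently small $I>0$.
\end{theorem}
\begin{proof}
Condition (A) holds once $2I<(1-R)G_0$. The constants below do not depend on $I$. By \eqref{adj}, $q\ge(1-t)/C$. Hence $q>c$, and both controls equal $I$, outside a strip $\Sigma=\{1-t\le CI\}$.

In $\Sigma$ the integral in \eqref{adj} is taken over an interval of length $O(I)$. We differentiate it, using Lemma \ref{l:lip} and $\psi(G)\ge1/C$. For small $I$ we obtain, almost everywhere in $\Sigma$,
\[
q'\le-1/C,\qquad p_t\le CI,\qquad H\le-1/C,\qquad\text{and}\qquad p_a\le-1/C\ \text{ for }a>t .
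\]
In particular $P_t\le-1/C$ in $\Sigma$. Also $q$ takes the values $c$ and $c/2$ at unique times $0<t_0<t_1<1$.

It remains to bound $p_a$ for $a<t$. Put $e(t)=u_0^*(t)+\int_0^1u^*(t,a)\,da\le2I$. In $\Sigma$, the function $P$ decreases along cohorts. So $e'\le CI$ on $(0,1)$, as we see by differentiating in the variables of \eqref{renew}. Since $b=R\int_0^1G\,da+e$, it follows that
\[
b'+\delta b\le R\big(b-G(t,1)\big)+CI .
\]
Now $G=G^\circ+O(I)$, where
\[
G^\circ(t,1)=G_0e^{-\delta t},\qquad G^\circ(t,0)=G_0e^{-\delta t}\big(1-(1-R)e^{Rt}\big)\qquad(t<1).
\]
Thus $b'+\delta b\le-1/C$ for small $I$. For $a<t$ we have
\[
G(t,a)=e^{-\delta a}b(t-a)+\int_0^ae^{-\delta\theta}u^*(t-\theta,a-\theta)\,d\theta .
\]
The derivative $u^*_a$ is bounded and vanishes outside $\Sigma$. Therefore
\[
G_a=-e^{-\delta a}(b'+\delta b)(t-a)+O(I)\ge1/C ,
\]
and \eqref{adj} gives
\[
p_a(t,a)=\int_0^{1-t}e^{-(r+\delta)\theta}\big(\psi'(G)G_a\big)(t+\theta,a+\theta)\,d\theta\le-(1-t)/C .
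\]
So the derivative bounds in (S) hold with $\eta=(1-t_1)/C$. By Lemma \ref{l:lip}, $P$ also jumps downward as $a$ crosses $t$. Hence $P\le2q<c$ for $t>t_1$.
\end{proof}

The second family describes a low-quality product in the sense of \cite[Section 7]{BG}: recommendations fall with experience, and depreciation does not. The horizon is arbitrary.

\begin{theorem}\label{t:mono}
Let $T>0$. Let $R,\delta,G_0,I$ be as in (A), and suppose that $R'<0\le\delta'$ on $[0,1]$ and
\begin{equation}\label{binds}
\beta I<K\int_0^{T-T_-}e^{-r\theta}D(\theta)\,d\theta .
\end{equation}
Then there is $\gamma_0<1$ such that (S) holds for every $\gamma\in(\gamma_0,1)$.
\end{theorem}
\begin{proof}
Let $\bar p,\bar q,\bar P$ be given by \eqref{adj} with $\psi\equiv K$. Differentiating at $a=0$ gives a Volterra equation for $-\bar q'$ with a positive kernel and the free term $Ke^{-r(T-t)}D(T-t)\mathbf 1_{t>T-1}$. Hence $\bar q'\le0$ everywhere, and $\bar q'\le-1/C$ on $(T_-,T)$. Then \eqref{adj} gives $\bar p_t\le0$. By \eqref{binds}, $\bar q>c$ on $[0,T_-]$.

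The ratio $D(a+\theta)/D(a)$ is nonincreasing in $a$, so
\[
\bar p_a\le-Ke^{-r}D(1)\mathbf 1_{1-a<T-t}+\int_0^{\min(T-t,1-a)}e^{-r\theta}\frac{D(a+\theta)}{D(a)}R'(a+\theta)\,\bar q(t+\theta)\,d\theta .
\]
Choose $T'<T$ with $\bar q(T')<c/2$. Then $\bar p_a\le-1/C$ for $t\le T'$, and $\bar P\le2\bar q(T')<c$ for $t\ge T'$.

By the uniform bounds in Lemma \ref{l:lip}, the function $\psi(G)-K$ and its gradient off the line $a=t$ are $O(1-\gamma)$. Subtract the two equations \eqref{adj}, differentiate, and apply Gronwall's inequality at $a=0$. This shows that $q-\bar q$, $p-\bar p$ and their first derivatives off that line are $O(1-\gamma)$.

So for $\gamma$ near $1$, the function $q$ takes the values $c$ and $c/2$ at unique times $T_-<t_0<t_1<T'$. The derivative bounds in (S) hold for $t_0\le t\le T'$, and $P<c$ for $t\ge T'$. For $t_1<t\le T'$, the function $P$ decreases in $a$, including across the line $a=t$. Hence $P\le2q<c$ there as well.
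\end{proof}

For example, take the values used in \cite[Section 7]{BG}:
\[
T=1,\quad r=0.028,\quad\beta=0.16,\quad K=0.34,\quad G_0=1.5,\quad\delta(a)=1-\frac{0.5}{1-e^{-1}}e^{-a}.
\]
Replace $\sqrt a$ by $a$ in their recommendation rate, so that $R(a)=\frac35-\frac a7$ is analytic. Since $D\ge e^{-1/2}$, both \eqref{inflow} and \eqref{binds} hold for every $I\le0.35$. For $\gamma=1$, the optimal boundary control has two analytic pieces. For every $\gamma<1$ close enough to $1$, its singular support contains a Cantor set and Theorem \ref{t:rate} applies.

We have not treated the nonlinear response $\rho<1$, switching curves that violate (S), or approximation by families other than piecewise polynomials.

\end{document}
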